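# Where the Alignment Error Goes: Sharp Singular Value Bounds for Procrustes Post-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Procrustes makes two embedding models interoperable, up to an error whose total size is well understood. We study how this error is distributed over directions. Given the eigenvalues of the difference between the two Gram matrices, we determine, up to universal constants, the worst case of every singular value of two matrices: the alignment residual and the error in cross-model retrieval scores. The two follow very different laws. If the Gram matrices differ by a rank-one matrix, the worst-case $k$th squared singular value of the residual is of order $k^{-1/2}e^{-\pi\sqrt{2k}}$, while the $k$th singular value of the score error is of order $1/k$. Neither law involves the dimension or a condition number. It follows that Procrustes alignment can amplify score errors in operator norm by a factor $\Theta(\log D)$ in dimension $D$. We give another closed-form orthogonal alignment that avoids both the spreading and the amplification.

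## 1 Introduction

Embedding models that encode similar dot products can be made compatible by rotating one onto the other. Maystre et al. (2025) justify this procedure, which they call Procrustes post-processing, with two guarantees. One bounds the mean squared distance between aligned embeddings. The other bounds the mean squared error in the scores obtained when queries come from one model and documents from the other.

Both guarantees summarize the disagreement between the models by one number. Yet many operations on embeddings change the Gram matrix in only a few directions. The following examples apply before any renormalization, and in any coordinate system.

**Local retraining.** Updating the embeddings of $m$ objects changes the Gram matrix by a matrix of rank at most $2m$.

**Small upgrades and truncation.** A rank-$m$ update of the last linear layer causes a change of rank at most $2m$. Dropping $m$ coordinates of a Matryoshka embedding causes a change of rank at most $m$.

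**Centering.** Subtracting the mean, a common treatment for the modality gap, causes a change of rank at most two.

This leads to our question: *if two models disagree in few directions, in how many directions can they disagree after Procrustes alignment?*

In Section 3, we answer this question for every spectrum of disagreement. Alignment can spread a single direction of disagreement over all directions. For the embeddings, the spread dies out at a root-exponential rate. For the scores, it dies out only harmonically. In Section 4, we derive the cost of repairing these errors, and we show that a different rotation avoids them.

**Contributions.** Our main results are matching upper and lower bounds on each singular value of the residual (Theorem 1) and of the score error (Theorem 2). We complement them with an alignment that does not spread the error (Theorem 3). The paper is theoretical, and we do not optimize the universal constants.

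### 1.1 Preliminaries and notation

Let $X,Y\in\mathbf R^{D\times N}$ contain the embeddings of $N$ objects under two models. Let $Q^\star$ be any minimizer of $\|QX-Y\|_F$ over orthogonal $Q$, and write $\bar X=Q^\star X$. An orthogonal matrix $Q$ is a minimizer exactly when $Y(QX)^\top$ is symmetric positive semidefinite. It is the only minimizer when that matrix is positive definite (Schönemann, 1966).

We define the *Gram error*, the *residual* and the *score error* by
$$E=X^\top X-Y^\top Y,\qquad \Delta=\bar X-Y,\qquad F=\bar X^\top Y-Y^\top Y .$$
If $E=0$, then $\Delta$ and $F$ vanish, so we assume $E\ne0$. Let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $E$, ordered so that $s_j=|\lambda_j|$ is nonincreasing. We set $s_j=0$ for $j>r$. Note that $r\le 2D$.

We write $\sigma_k(M)$ for the $k$th largest singular value of $M$, which is zero beyond the rank. The operator and nuclear norms are $\|M\|$ and $\|M\|_1$. The letters $c,C$ denote positive universal constants that may change from line to line. We often use Weyl's inequality $\sigma_{i+j-1}(M+M')\le\sigma_i(M)+\sigma_j(M')$.

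## 2 Related work

**Theory of orthogonal Procrustes.** Tu et al. (2016) and Arias-Castro et al. (2020) bound the alignment error in terms of $E$ and the smallest singular value of one embedding matrix. Maystre et al. (2025) prove $\|\Delta\|_F^2\le\sqrt{2D}\|E\|_F$, building on Powers and Størmer (1970). Work on low-rank recovery contains the dimension-free bounds $\|\Delta^\top\Delta\|_F^2\le2\|E\|_F^2$ (Ge et al., 2017, Lemma 6) and $\|F\|_F^2\le\|E\|_F^2/(2\sqrt2-2)$ (Bhojanapalli et al., 2016). All of these results concern norms. Zhou et al. (2026) examine the effective rank of Procrustes residuals empirically.

**Singular value decay for matrix equations.** Rational functions give decay bounds for solutions of Lyapunov and Sylvester equations with low-rank data (Penzl, 2000; Beckermann and Townsend, 2017). Shmueli et al. (2022) apply this method to updates of matrix square roots, obtaining a rate that depends on a condition number. Grubišić and Kressner (2014) prove root-exponential upper bounds for Lyapunov equations with unbounded coefficients.

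We borrow two ideas. Treating each rank-one term of the data with its own rational function is due to Townsend and Wilber (2018). The nodes in Lemma 2 come from rational approximation of $|x|$ and $x^\alpha$ (Newman, 1964; Vyacheslavov, 1975; Ganelius, 1979), and part (c) of that lemma is a form of Ganelius's lemma.

**Triangular truncation.** Matsaev's theory relates the symmetric and skew parts of a triangular operator (Gohberg and Kreĭn, 1970). Kahan (1973) gives the logarithmic bound for matrices with real spectrum. Sukochev et al. (2019) show that the Calderón operator, which is equivalent to our profile $\Psi$, sharply controls triangular truncation. The new step in Theorem 2 is to identify the Procrustes score error with such a truncation, in both directions. We include short proofs of the classical estimates that we need.

## 3 Sharp bounds on every singular value

Define the sequence
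$$\omega_n=n^{-1/2}e^{-\pi\sqrt{2n}},\qquad n\ge1,$$
and the two profiles
$$\Phi_k=\text{the $k$th largest entry of the array }(s_j\omega_n)_{1\le j\le r,\ n\ge1},\qquad \Psi_k=\sum_{j=1}^r\frac{s_j}{j+k}.$$
Entries of the array are counted with multiplicity.

**Theorem 1.** *For all $X,Y\in\mathbf R^{D\times N}$ and all $k\geq1$,*
$$\sigma_k(\Delta)^2\le C\,\Phi_k .$$
*Conversely, fix $k$ and any nonzero reals $\lambda_1,\dots,\lambda_r$. There is a pair with $D=N\le k+r$ whose Gram error has exactly these nonzero eigenvalues, whose Procrustes solution is unique, and for which $\sigma_k(\Delta)^2\ge c\,\Phi_k$.*

*Proof (sketch).* Optimality of $Q^\star$ is equivalent to $\Delta=(\bar X+Y)J$ for a symmetric contraction $J$. On the positive and negative eigenspaces of $J$, the matrix $\Delta^\top\Delta$ solves Lyapunov equations whose coefficients have spectrum in $[1,\infty)$. We approximate their solutions using rational functions on this half-line. The same nodes define a Cauchy matrix that attains the bound. Full proofs are in Appendices A.2 and A.4. ∎

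Intuitively, each eigenvalue of the Gram error can produce a whole sequence of residual directions, with squared sizes of order $s_j\omega_1,s_j\omega_2,\dots$. Interactions between different eigenvalues cost only a constant factor.

**Theorem 2.** *For all $X,Y\in\mathbf R^{D\times N}$ and all $k\ge1$,*
$$\sigma_k(F)\le C\,\Psi_k .$$
*Conversely, fix $k$ and any nonzero reals $\lambda_1,\dots,\lambda_r$. There is a pair with $D=N\le16(k+r+1)$ whose Gram error has exactly these nonzero eigenvalues, whose Procrustes solution is unique, and for which $\sigma_k(F)\ge\Psi_k/33$.*

*Proof (sketch).* The matrix $2F+\Delta^\top\Delta$ has real eigenvalues and symmetric part $E$. In a suitable basis it is therefore a triangular truncation of $E$. Conversely, every such truncation is a limit of matrices arising from aligned pairs. Full proofs are in Appendices A.3 and A.4. ∎

Exchanging the models gives the same result for $\bar X^\top Y-X^\top X$. Normalization does not improve either theorem. Unit-norm embeddings force $\sum_j\lambda_j=0$, and under this condition both lower bounds are attained by unit-norm embeddings, using one more dimension and more objects (Appendix A.4).

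The next corollary covers the examples of the introduction.

**Corollary 1.** *If $E$ has rank $r$, then*
$$\sigma_k(\Delta)^2\le C\|E\|\,\omega_{\lceil k/r\rceil},\qquad \sigma_k(F)\le C\|E\|\log(1+r/k).$$
*For every $k$ and $r$, each bound is attained up to a universal constant.*

*Proof.* Both profiles are largest when $s_1=\dots=s_r=\|E\|$. In that case $\Phi_k=\|E\|\omega_{\lceil k/r\rceil}$, and $\Psi_k/\|E\|$ lies between $\frac12\log(1+r/k)$ and $\log(1+r/k)$. ∎

**Corollary 2.** *The supremum of $\|F\|/\|E\|$ over pairs in dimension $D$ is $\Theta(\log D)$ as $D\to\infty$.*

*Proof.* For the upper bound, use Corollary 1 with $k=1$ and $r\le2D$. For the lower bound, use Theorem 2 with $k=1$ and $r=\lfloor D/16\rfloor-2$ equal eigenvalues. Fill the unused dimensions with an identity block common to both models. ∎

**Comparison to prior work.** Take a rank-one Gram error of norm one. The Powers–Størmer inequality gives $\sigma_k(\Delta)^2\le1/k$, and the bound of Bhojanapalli et al. gives $\sigma_k(F)=O(k^{-1/2})$. The true worst-case orders are $k^{-1/2}e^{-\pi\sqrt{2k}}$ and $1/k$. No upper bound on a unitarily invariant norm of $\Delta$ could give the first rate, because such a norm does not increase when one singular value is split into $k$ equal parts. Compared with the decay bounds for matrix equations cited above, Theorem 1 gives the exact order, including the polynomial factor, for every prescribed spectrum.

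## 4 Applications

### 4.1 Repairing downstream systems after alignment

Suppose that we add a low-rank patch $L$ to $\bar X$, so that every unit-norm linear probe has total squared error at most $\rho$ relative to $Y$. This means $\|\bar X+L-Y\|^2\le\rho$. The rank of $L$ is the number of extra values stored per object.

By the Eckart–Young theorem, the smallest sufficient rank is $\#\{k:\sigma_k(\Delta)^2>\rho\}$. By Corollary 1, its worst case over all dimensions and all Gram errors of rank $r$ is
$$\Big(\frac1{2\pi^2}+o(1)\Big)\,r\log^2\frac{\|E\|}{\rho}\qquad\text{as }\rho/\|E\|\to0 .$$
In the same regime, patching the score matrix to operator-norm accuracy $\rho$ takes rank $\Theta(r\|E\|/\rho)$ in the worst case. Scores can thus be far more expensive to repair than embeddings.

### 4.2 Aligning without spreading the error

The spreading comes from the least-squares objective, and orthogonality does not force it. We can append coordinates that make the Gram matrices equal, align the enlarged embeddings exactly, and keep the orthogonal polar factor of the original block. The first two steps are the "lurking isometry" device of operator theory.

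**Algorithm 1** (Alignment by completion).

1. Choose $A,B\in\mathbf R^{D\times N}$ such that $B^\top B$ and $A^\top A$ are the positive and negative parts of $E$.
2. Find an orthogonal $W$ with $W\begin{bmatrix}X\\A\end{bmatrix}=\begin{bmatrix}Y\\B\end{bmatrix}$.
3. Compute a CS decomposition (Paige and Wei, 1994),
$$W=\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}\begin{bmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{bmatrix}\begin{bmatrix}V_1&0\\0&V_2\end{bmatrix}^\top,$$
where the $U_i,V_i$ are orthogonal and $\Theta$ is diagonal with entries in $[0,\pi/2]$.
4. Return $Q^\circ=U_1V_1^\top$.

**Theorem 3.** *Let $\Delta^\circ=Q^\circ X-Y$ and $F^\circ=(Q^\circ X)^\top Y-Y^\top Y$. For all $k\ge1$,*
$$\sigma_k(\Delta^\circ)^2\le2s_k,\qquad\sigma_{2k-1}(F^\circ)\le\sqrt2\,s_k .$$
*Moreover, $\|\Delta^\circ\|_F^2\le\sqrt{2D}\|E\|_F$.*

The proof is in Appendix A.5. Both $\Delta^\circ$ and $F^\circ=\Delta^{\circ\top}Y$ have rank at most $r$, and $\sqrt2$ replaces the $\log D$ of Corollary 2. The worst-case Frobenius guarantee of Maystre et al. is retained.

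## 5 Conclusion & future work

The spectrum of the Gram error determines the worst case of every singular value of both Procrustes errors, up to universal constants. The residual follows a root-exponential law and the scores follow a harmonic law. Alignment by completion removes both tails.

Two questions remain. The first is whether, for a rank-one Gram error, the worst case of $\sigma_k(\Delta)^2/\Phi_k$ converges as $k\to\infty$. The second is empirical. Our extremal embeddings are very anisotropic, and we have not tested whether Algorithm 1 improves retrieval for trained models.

## A Proofs and additional theory

Section A.1 parametrizes aligned pairs. Sections A.2 and A.3 prove the upper bounds, Section A.4 constructs the matching examples, and Section A.5 analyzes Algorithm 1.

### A.1 A parametrization of aligned pairs

Call a pair $(X,Y)$ *aligned* if $YX^\top$ is symmetric positive semidefinite. Replacing $X$ by $\bar X$ leaves $E$ unchanged. In Sections A.1–A.4 we therefore work with aligned pairs and $Q^\star=I$. The first lemma is a case of Kreĭn's extension theorem for symmetric contractions.

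**Lemma 1.** *A pair is aligned if and only if*
$$X=\tfrac12S(I+J),\qquad Y=\tfrac12S(I-J)$$
*for some $S\in\mathbf R^{D\times N}$ and some symmetric $J$ with $\|J\|\le1$. In that case, with $Z=S^\top SJ$,*
$$\Delta=SJ,\qquad 2E=Z+Z^\top,\qquad 2F=Z^\top-\Delta^\top\Delta. \tag{1}$$
*If $S$ is invertible and $\|J\|<1$, the Procrustes solution is unique.*

*Proof.* A pair of this form has $YX^\top=\frac14S(I-J^2)S^\top$. This proves sufficiency and the uniqueness claim. The identities (1) follow by expansion.

Conversely, let the pair be aligned. Set $S=X+Y$ and $G=SX^\top$. Then $G$ is symmetric and $G\succeq XX^\top$, so the column space of $G$ contains that of $X$. Let $M=X^\top G^+X$, where $G^+$ is the pseudoinverse. We have $SM=GG^+X=X$ and
$$M^2=X^\top G^+XX^\top G^+X\preceq M.$$
Hence $0\preceq M\preceq I$, and $J=2M-I$ has the required properties. ∎

### A.2 Proof of the upper bound in Theorem 1

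Let $u_j=\pi\sqrt{2j}$ and
$$g(v)=\log\coth\frac{|v|}2=2\sum_{l\ge1\text{ odd}}\frac{e^{-l|v|}}l,\qquad g(0)=+\infty.$$
The series shows that $\int_{\mathbf R}g=\pi^2/2$, and that $g(v+t)\le e^{-t}g(v)$ for $v,t\ge0$. For $h,a>0$ we have $|h-a|/(h+a)=e^{-g(\log h-\log a)}$.

**Lemma 2.**

*(a) For every real $u$, we have $\sum_{j\ge1}g(u-u_j)\ge u/2-C$.*

*(b) For every $i\ge1$, we have $\sum_{j\ne i}g(u_i-u_j)\le u_i/2-\frac12\log i+C$.*

*(c) For every $k\ge0$, there is a list of at most $k$ positive numbers $a_l$ such that*
$$\sup_{h\ge1}\ \frac1h\prod_l\Big(\frac{h-a_l}{h+a_l}\Big)^2\le Ce^{-\pi\sqrt{2k}} .$$

*Proof.* Part (a) is trivial for $u\le u_1$. So let $u=\pi\sqrt{2x}$ with $x\ge1$, and let $i$ be an integer nearest to $x$. Put $v(t)=\pi\sqrt{2t}-u$ and $\varphi(t)=g(v(t))$. We compare each $\varphi(j)$, $j\ge1$, with the integral of $\varphi$ over the cell $[j-\frac12,j+\frac12]$.

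*The integral.* Substituting $w=\pi\sqrt{2t}$ gives
$$\int_{1/2}^\infty\varphi(t)\,dt=\frac1{\pi^2}\int_\pi^\infty w\,g(w-u)\,dw=\frac u2+O(1).$$
Indeed, integrating over all of $\mathbf R$ gives exactly $u/2$. The omitted part is bounded because $g(w-u)\le g(w-\pi)$ for $w\le\pi$.

*Cells with $|j-i|\ge2$.* We have $|g'(v)|=1/\sinh|v|\le1/|v|$ and $g''(v)=\cosh v/\sinh^2v\le C/v^2$. Also $|v''|=v'/(2t)$, and
$$\frac{v'}{|v|}=\frac{\sqrt t+\sqrt x}{2\sqrt t\,|t-x|}\le\frac1{|t-x|}+\frac1{2t}.$$
Therefore $|\varphi''(t)|\le C(|t-x|^{-2}+t^{-2})$. The midpoint-rule error on cell $j$ is thus at most $C(|j-i|^{-2}+j^{-2})$. These errors sum to $O(1)$.

*Cells with $|j-i|\le1$.* Here $|t-x|\le2$, so $|v(t)|$ is bounded and comparable to $|t-x|/\sqrt x$. Hence
$$\varphi(t)=\tfrac12\log x-\log|t-x|+O(1).$$
The integral over each such cell is $\frac12\log x+O(1)$. The same is true of the value $\varphi(j)$ when $|j-i|=1$. Moreover, $\varphi(i)\ge\frac12\log x-O(1)$.

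Combining the three estimates gives
$$\sum_{j\ne i}\varphi(j)=\frac u2-\frac12\log x+O(1).$$
Adding $\varphi(i)$ proves (a), and taking $x=i$ proves (b).

For (c), let $n=k-\lceil2\sqrt k\rceil$. If $n\le0$, then $k\le5$ and the empty list works. Otherwise put $m=\lceil(u_n+1)/\pi^2\rceil\le2\sqrt n$. Take the numbers $e^{u_n-u_j}$ for $1\le j\le n$, together with $m$ further copies of $1$. The list has at most $k$ entries.

Write $h=e^{u_n-u}$ with $u\le u_n$. Then
$$\sum_{j>n}g(u_j-u)\le g(u_n-u)\int_n^\infty e^{u_n-\pi\sqrt{2t}}\,dt=\frac{u_n+1}{\pi^2}\,g(u_n-u)\le m\,g(u_n-u).$$
So the extra copies compensate for the nodes with $j>n$, and by (a) the product is at most $Ce^{-u}$. Dividing by $h$ gives $Ce^{-u_n}$. Finally, $\sqrt k-\sqrt n\le(k-n)/\sqrt k\le3$. ∎

For a symmetric matrix $H\succeq I$, let
$$\mathcal L_H(M)=2\int_0^\infty e^{-tH}Me^{-tH}\,dt .$$
This is the unique solution $R$ of $HR+RH=2M$. The map $\mathcal L_H$ is linear, preserves the semidefinite order, and satisfies $\mathcal L_H(I)=H^{-1}\preceq I$.

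**Lemma 3.** *Let $\|v\|\le1$ and $k\ge0$. Then $\mathcal L_H(vv^\top)=P+P'$, where $P,P'\succeq0$, $\operatorname{rank}P\le k$, and $\operatorname{tr}P'\le Ce^{-\pi\sqrt{2k}}$.*

*Proof.* We use the standard alternating-direction step. For $a>0$, let $w=(H-aI)(H+aI)^{-1}v$. In an eigenbasis of $H$, the map $\mathcal L_H$ multiplies entry $(i,l)$ by $2/(h_i+h_l)$. Comparing entries gives
$$\mathcal L_H(vv^\top)=4a\,(H+aI)^{-1}vv^\top(H+aI)^{-1}+\mathcal L_H(ww^\top).$$
Iterate this identity over the list in Lemma 2(c). The rank-one terms add up to $P$. The remainder is $P'=\mathcal L_H(ww^\top)$ for the final vector $w$. Its trace is $w^\top H^{-1}w$, which is at most the supremum in Lemma 2(c). ∎

*Proof of the upper bound.* Take $S$ and $J$ from Lemma 1. Let the columns of $V_+$ and $V_-$ be orthonormal eigenvectors for the positive and negative eigenvalues of $J$. If either set is empty, omit it. Then $JV_\pm=\pm V_\pm H_\pm^{-1}$ for diagonal matrices $H_\pm\succeq I$.

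Set $\Delta_\pm=\Delta V_\pm$ and $R_\pm=\Delta_\pm^\top\Delta_\pm$. Since $\Delta$ vanishes on the kernel of $J$,
$$\Delta\Delta^\top=\Delta_+\Delta_+^\top+\Delta_-\Delta_-^\top. \tag{2}$$
We also have $SV_\pm=\pm\Delta_\pm H_\pm$. Multiplying $2E=S^\top\Delta+\Delta^\top S$ by $V_\pm^\top$ on the left and $V_\pm$ on the right therefore gives
$$R_\pm=\mathcal L_{H_\pm}(\pm V_\pm^\top EV_\pm). \tag{3}$$

Let $\rho=\Phi_k$ and $n_j=\#\{n:s_j\omega_n>\rho\}$. Then
$$\sum_jn_j\le k-1,\qquad s_j\,\omega_{n_j+1}\le\rho .$$
If $n_j=0$, the second inequality says $s_j\le\rho/\omega_1$. If $n_j\ge1$, write $n_j=k_j+d_j$ with $d_j=\lceil\sqrt{n_j}\rceil$ and $k_j\ge0$. Since $\sqrt{n_j+1}-\sqrt{k_j}\le(d_j+1)/\sqrt{n_j+1}\le3$, we get
$$s_je^{-\pi\sqrt{2k_j}}\le Cs_j\,\omega_{n_j+1}\sqrt{n_j+1}\le C\rho\,d_j. \tag{4}$$

Let $\mathcal I=\{j:\lambda_j>0,\ n_j\ge1\}$. The spectral decomposition of $E$ gives vectors $v_j$ of norm at most one such that
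$$V_+^\top EV_+\preceq\frac\rho{\omega_1}I+\sum_{j\in\mathcal I}s_jv_jv_j^\top .$$
Apply $\mathcal L_{H_+}$, and use Lemma 3 with rank $k_j$ on the $j$th term. By (3) and (4), there are $P,P'\succeq0$ with
$$R_+\preceq\frac\rho{\omega_1}I+P+P',\qquad\operatorname{rank}P\le\sum_{j\in\mathcal I}k_j,\qquad\operatorname{tr}P'\le C\rho\sum_{j\in\mathcal I}d_j .$$
The trace bound shows that $P'$ has at most $\sum_{\mathcal I}d_j$ eigenvalues above $C\rho$. By Weyl's inequality, $R_+$ has at most $\sum_{\lambda_j>0}n_j$ eigenvalues above $C'\rho$, where $C'=C+1/\omega_1$.

Likewise, $R_-$ has at most $\sum_{\lambda_j<0}n_j$ eigenvalues above $C'\rho$. The matrices $R_\pm$ and $\Delta_\pm\Delta_\pm^\top$ have the same nonzero eigenvalues. By (2), $\Delta\Delta^\top$ has at most $k-1$ eigenvalues above $2C'\rho$. Thus $\sigma_k(\Delta)^2\le2C'\Phi_k$. ∎

### A.3 Proof of the upper bound in Theorem 2

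For a square matrix $M$, let $\mathcal T(M)$ be obtained by keeping the diagonal, doubling the entries above it, and deleting those below it. The map $\mathcal T$ is self-adjoint for the trace inner product, and $\|\mathcal T(M)\|_F\le2\|M\|_F$. The next lemma is the classical weak-type estimate, proved by the determinant method (Gohberg and Kreĭn, 1970).

**Lemma 4.** *For every complex square matrix $M$, we have $\sigma_k(\mathcal T(M))\le48\|M\|_1/k$.*

*Proof.* First let $M\succeq0$, and write $T=\mathcal T(M)$, so that $T+T^*=2M$. If $\sigma_k(T)>0$, set $t=1/\sigma_k(T)$. Then
$$e^{2t\operatorname{tr}M}\ge\prod_i(1+tM_{ii})^2=|\det(I+tT)|^2=\det(I+2tM+t^2T^*T)\ge2^k .$$
Hence $\sigma_k(T)\le3\operatorname{tr}M/k$.

A general $M$ is a combination, with coefficients $\pm1,\pm\mathrm i$, of four positive semidefinite matrices of trace at most $\|M\|_1$. Apply the first case to each with index $\lceil k/4\rceil$, and use Weyl's inequality. ∎

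*Proof of the upper bound.* We may assume $k\le N$. The matrix $Z=S^\top SJ$ has the same nonzero eigenvalues as the symmetric matrix $SJS^\top$. Its spectrum is thus real, and it is upper triangular in some real orthonormal basis. In that basis, (1) gives $Z=\mathcal T(E)$.

Write $E=E'+E''$, where $E'$ retains the $k$ eigenvalues of largest modulus, and let $l=\lceil k/2\rceil$. Lemma 4 gives
$$\sigma_l(\mathcal T(E'))\le\frac{96}k\sum_{j\le k}s_j.$$
Next, let $W$ be the rank-$l$ partial isometry formed from the top $l$ singular pairs of $\mathcal T(E'')$. By self-adjointness and von Neumann's trace inequality,
$$l\,\sigma_l(\mathcal T(E''))\le\langle E'',\mathcal T(W)\rangle\le\sum_{j\ge1}s_{k+j}\,\sigma_j(\mathcal T(W))\le2k\,s_k+48\,l\sum_{j>k}\frac{s_j}j .$$
In the last step we used $\sum_{j\le k}\sigma_j(\mathcal T(W))\le\sqrt k\,\|\mathcal T(W)\|_F\le2k$, and Lemma 4 for $j>k$. Weyl's inequality now yields
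$$\sigma_k(Z)\le C\Big(\frac1k\sum_{j\le k}s_j+\sum_{j>k}\frac{s_j}j\Big)\le2C\,\Psi_k .$$

The $k$ largest entries of the array $(s_j\omega_n)$ sum to at most $(\sum_n\omega_n)\sum_{j\le k}s_j$. Hence $\Phi_k\le C\Psi_k$. Both estimates hold at every index, so (1) and Theorem 1 give
$$2\sigma_k(F)\le\sigma_l(Z)+\sigma_l(\Delta)^2\le C\Psi_l\le2C\Psi_k .\qquad∎$$

### A.4 Tightness of the upper bounds

**The residual, for a rank-one Gram error.** Fix $n\ge1$. For $1\le i\le n$, let $h_i=2e^{u_n-u_i}\geq2$. Let $v$ be the positive unit vector with $v_i^2$ proportional to $i^{-1/2}$, so that $v_i^2\ge1/(2\sqrt{in})$. Define
$$H=\operatorname{diag}(h_i),\qquad R=\Big[\frac{2v_iv_l}{h_i+h_l}\Big]_{i,l}.$$
The $h_i$ are distinct, so $R$ is positive definite. Apply Lemma 1 with $S=R^{1/2}H$ and $J=H^{-1}$. The resulting pair has a unique Procrustes solution, and
$$\Delta=R^{1/2},\qquad E=\tfrac12(HR+RH)=vv^\top .$$

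Cauchy's formula states that the inverse of $[1/(h_i+h_l)]$ is $[b_ib_l/(h_i+h_l)]$, where $b_i=2h_i\prod_{l\ne i}\frac{h_i+h_l}{h_i-h_l}$. With Lemma 2(b), this gives
$$(R^{-1})_{ii}=\frac{h_i}{v_i^2}\exp\Big(2\sum_{l\le n,\ l\ne i}g(u_i-u_l)\Big)\le Ce^{u_n}\sqrt{n/i}.$$
The same formula gives
$$|(R^{-1})_{il}|=\sqrt{(R^{-1})_{ii}(R^{-1})_{ll}}\ \operatorname{sech}\frac{u_i-u_l}2 .$$
For each integer $m\geq0$, at most $C(u_i+m+1)$ indices $l$ satisfy $m\le|u_l-u_i|<m+1$. Hence $\sum_l\operatorname{sech}\frac{u_i-u_l}2\le C\sqrt i$. For every unit vector $z$, the arithmetic–geometric mean inequality then gives
$$z^\top R^{-1}z\le\sum_iz_i^2\,(R^{-1})_{ii}\sum_l\operatorname{sech}\frac{u_i-u_l}2\le C\sqrt n\,e^{u_n}=\frac C{\omega_n}.$$
Thus all $n$ squared singular values of $\Delta$ are at least $c\,\omega_n$.

**The residual, for any spectrum.** Select $k$ largest entries of the array $(s_j\omega_n)$. In row $j$ they form an initial segment of some length $n_j$, and $\sum_jn_j=k$.

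For each $j$, take the preceding pair with $n=\max(n_j,1)$. Scale it by $\sqrt{s_j}$, and exchange $X$ and $Y$ if $\lambda_j<0$. The direct sum of these pairs has dimension at most $k+r$, the prescribed Gram error spectrum, and $YX^\top\succ0$. Each block with $n_j\geq1$ contributes $n_j$ squared singular values of size at least $c\,s_j\omega_{n_j}\ge c\,\Phi_k$. This completes the proof of Theorem 1. ∎

**The scores.** Split the eigenvalues by sign. The position of an eigenvalue within its sign class is at most its position in the full list. So one class, with sign $\eta$ and moduli $\mu_1\ge\dots\ge\mu_p$, satisfies
$$\sum_{j\le p}\frac{\mu_j}{j+k}\ge\frac{\Psi_k}2 .$$
We realize the other $r-p$ eigenvalues by one-dimensional blocks as above. It remains to construct one block for this class.

Let $b=k+p+1$ and $n=16b$. For real $\nu$, define
$$e_\nu=n^{-1/2}\big(e^{2\pi\mathrm i\nu a/n}\big)_{a=0}^{n-1}.$$
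Two such vectors are orthogonal when their indices differ by a nonzero integer of modulus less than $n$. Put $f_j=b-j$ for $j\le p$, and $\nu_l=b+l-\frac12$ for $1\le l\le k$. The vectors $q_j=(e_{f_j}+e_{-f_j})/\sqrt2$ are real and orthonormal. Let $M=\sum_j\mu_jq_jq_j^\top$.

The map $\mathcal A=\mathcal T-\mathrm{id}$ multiplies entry $(a,a')$ by $\operatorname{sgn}(a'-a)$. If $\zeta^n=-1$, summing two geometric series gives
$$\sum_{a'=0}^{n-1}\operatorname{sgn}(a'-a)\,\zeta^{a'}=\zeta^a\,\frac{1+\zeta}{1-\zeta}.$$
Hence, for integers $f,f'$ and $\nu\in\mathbf Z+\frac12$,
$$\mathcal A(e_fe_{f'}^*)\,e_\nu=\frac{\mathrm i}n\cot\frac{\pi(\nu-f')}n\ e_{\nu+f-f'} .$$

Expand $q_jq_j^\top$ into four terms of this form, and apply them to $e_{\nu_l}$. The two terms with $f=-f'$ produce multiples of $e_{\nu_l\pm2f_j}$. These are orthogonal to every $e_{\nu_{l'}}$, because $k<f_j<b$. The compression of $\mathcal A(M)$ to the span of $e_{\nu_1},\dots,e_{\nu_k}$ is therefore diagonal, with entries $\mathrm i\gamma_l$, where
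$$\gamma_l=\frac1{2n}\sum_j\mu_j\Big(\cot\frac{\pi(\nu_l-f_j)}n+\cot\frac{\pi(\nu_l+f_j)}n\Big).$$
All these angles lie in $(0,\pi/4)$, where $\cot\theta\ge\pi/(4\theta)$. Since $\nu_l-f_j\le j+k$,
$$\gamma_l\ge\frac18\sum_j\frac{\mu_j}{j+k}\ge\frac{\Psi_k}{16}.$$
As $M$ is Hermitian, every unit vector $z$ in this span satisfies $\operatorname{Im}z^*\mathcal T(M)z\ge\Psi_k/16$. It follows that $\sigma_k(\mathcal T(M))\ge\Psi_k/16$.

We now realize this truncation by embeddings. For $\tau>1$, let
$$S=\operatorname{diag}\big(\tau^{(a+1)/2}\big)_{a=0}^{n-1},\qquad J_{aa'}=\frac{2\eta M_{aa'}}{\tau^{a+1}+\tau^{a'+1}} .$$
Then $Z=S^2J$ satisfies $Z+Z^\top=2\eta M$. As $\tau\to\infty$, we have $J\to0$ and $Z^\top\to\eta\mathcal T(M)$. For large $\tau$, Lemma 1 therefore gives a pair with $E=\eta M$ and a unique Procrustes solution.

Moreover $\Delta^\top\Delta=JZ\to0$, so $F\to\frac\eta2\mathcal T(M)$ by (1). Thus $\sigma_k(F)\ge\Psi_k/33$ for large $\tau$. The total dimension is $n+r-p\le16(k+r+1)$. This completes the proof of Theorem 2. ∎

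**Unit-norm embeddings.** Suppose that $\sum_j\lambda_j=0$, and take either example. A symmetric matrix of trace zero has zero diagonal in some orthonormal basis. After multiplying $X$ and $Y$ on the right by the same orthogonal matrix, their columns therefore satisfy $\|x_i\|=\|y_i\|$.

Replace each pair of columns by $m$ copies of $(x_i,y_i)/\sqrt{2m}$ and $m$ copies of its negative. This is right multiplication by a matrix with orthonormal rows. For large $m$, all columns have norm less than one.

Append to both matrices the same positive row, chosen to bring every column norm to one. By the sign symmetry, this row is orthogonal to all other rows of both matrices. Hence $YX^\top$ remains positive definite. The nonzero eigenvalues of $E$ and the nonzero singular values of $\Delta$ and $F$ are unchanged.

### A.5 Proof of Theorem 3

Since $-Y^\top Y\preceq E\preceq X^\top X$, the matrix $E$ has at most $D$ eigenvalues of each sign. So $A$ and $B$ exist. The stacked matrices in step 2 have the same Gram matrix, so $W$ exists.

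Set $X'=V_1^\top X$, $Y'=U_1^\top Y$, $A'=V_2^\top A$ and $B'=U_2^\top B$. Then
$$Y'=\cos\Theta\,X'-\sin\Theta\,A',\qquad B'=\sin\Theta\,X'+\cos\Theta\,A'.$$
These equations imply
$$X'-Y'=\tan(\Theta/2)\,(A'+B'),\qquad\sin\Theta\,Y'=\cos\Theta\,B'-A'.$$
Using $\tan(\Theta/2)=(I+\cos\Theta)^{-1}\sin\Theta$, we obtain
$$\Delta^\circ=U_1\tan(\Theta/2)\,(A'+B'),\qquad F^\circ=(A'+B')^\top(I+\cos\Theta)^{-1}(\cos\Theta\,B'-A').$$

The matrix $G=\begin{bmatrix}A'\\B'\end{bmatrix}$ satisfies $G^\top G=|E|$, so $\sigma_k(G)^2=s_k$. We have $A'+B'=[\,I\ \ I\,]G$ and $\|\tan(\Theta/2)\|\le1$. Hence $\sigma_k(\Delta^\circ)^2\le2s_k$.

The matrix $(I+\cos\Theta)^{-1}[\,-I\ \ \cos\Theta\,]$ has norm at most one. The inequality $\sigma_{2k-1}(MM')\le\sigma_k(M)\sigma_k(M')$ then gives $\sigma_{2k-1}(F^\circ)\le\sqrt2\,s_k$.

Finally, $A'$ and $B'$ have orthogonal row spaces. Therefore
$$\|\Delta^\circ\|_F^2\le\|A'\|_F^2+\|B'\|_F^2=\|E\|_1\le\sqrt{2D}\,\|E\|_F .\qquad∎$$
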